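\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\title{Elementary proofs across extremal dependence classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\textsf{E}}
\newcommand{\Prob}{\textsf{P}}
\newcommand{\dsp}{\,\mbox{d}}
\newcommand{\norm}[1]{\lVert{#1}\rVert_{m}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Case}{Case}
\newtheorem{Remark}{Remark}
\newtheorem{Cond}{Condition}
\newtheorem{As}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
Scaling a random point on the unit sphere of a norm by an independent generalized Pareto variable gives a bivariate model whose extremal dependence class is decided by the sign of the shape parameter. Wadsworth, Tawn, Davison and Elton determined the decay of its joint survivor function along every ray, through a detailed analysis of integrals over the angle. We give a short proof of their full classification, including slow variation of the remainders and all limiting constants. The hardest case, in which the shape parameter is zero, reduces to one two-sided moment inequality, applied first to the margins and then to the joint distribution. For a negative shape parameter, conditioning on the radius leaves only a mean excess to be calculated. No theory of regularly varying functions is needed beyond the definition.
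\end{abstract}

\textbf{Keywords:} asymptotic independence, coefficient of tail dependence, extreme value theory, Jensen's inequality, random scale construction, slow variation.

\section{Introduction}
\label{sec:Introduction}

Extrapolation from a bivariate model depends on how quickly its joint tail decays relative to its margins. Let $(A,B)$ have continuous margins, with $1-1/t$ quantiles $q_A(t)$ and $q_B(t)$, and write
\[
p(t_1,t_2)=\Prob\{A>q_A(t_1),\,B>q_B(t_2)\},\quad t_1,t_2\geq1.
\]
The coarsest summary is $\chi=\lim_{t\to\infty}t\,p(t,t)$, which is positive under \emph{asymptotic dependence} and zero under \emph{asymptotic independence}. A finer description, due to \citet{WT13}, is
\begin{align}
p(t^\beta,t^\gamma)=t^{-\kappa(\beta,\gamma)}\theta_{\beta,\gamma}(t),\quad \beta,\gamma>0, \label{eq:WT}
\end{align}
where $\theta_{\beta,\gamma}$ is slowly varying, i.e., $\theta_{\beta,\gamma}(ct)/\theta_{\beta,\gamma}(t)\to1$ as $t\to\infty$ for each $c>0$. The coefficient of tail dependence of \citet{LT97} is then $\eta=1/\kappa(1,1)$.

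\citet{WTDE17} introduced a model that passes from one dependence class to the other as a shape parameter $\lambda$ crosses zero. Their main theoretical result is a classification of its tail behaviour in four cases, stated in their Section~4.2 and completed by their Proposition~8. It says when~\eqref{eq:WT} holds, identifies $\kappa$, $\chi$ and $\eta$, and gives the limit of $\theta_{\beta,\gamma}$ when $\lambda\neq0$. Our purpose is to prove all of this more simply.

The main obstacle arises when $\lambda=0$. The exponent $\kappa$ is easily found by Laplace's principle, but this does not show that $\theta_{\beta,\gamma}$ is slowly varying: it cannot exclude a factor such as $2+\sin(\log t)$. Moreover, the quantiles are not explicit, and the direction of the point $(q_A(t^\beta),q_B(t^\gamma))$ changes with $t$. We deal with both difficulties using the fact that a bounded random variable $X\geq0$ satisfies
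\begin{align}
\{\E(X)\}^{1+\epsilon}\leq\E(X^{1+\epsilon})\leq\|X\|_\infty^{\epsilon}\,\E(X),\quad\epsilon\geq0. \label{eq:moment}
\end{align}
Applied to the margins, \eqref{eq:moment} shows that multiplying $t$ by a constant dilates both quantiles by nearly the same factor. Applied to the joint distribution, it gives the effect of that dilation on the joint survivor probability.

Section~\ref{sec:Existing} reviews earlier proofs and the ideas that we borrow. Section~\ref{sec:Model} defines the model and states the classification, and Section~\ref{sec:Discussion} notes some extensions. The proofs, which are self-contained, are in Appendix~\ref{sec:Proofs}.

\section{Existing results for random scale constructions}
\label{sec:Existing}

The proof of \citet{WTDE17} starts from a lemma on inverting regularly varying functions, from which the marginal quantiles are expanded separately for each sign of $\lambda$. The joint survivor function is written as an integral over the angle and split at a point that moves with $t$. When $\lambda=0$, the pieces are handled by a substantial lemma on regular variation of integrals over varying intervals; when $\lambda<0$, they are transformed and evaluated under each ordering of $\beta$ and $\gamma$. Our proof needs neither lemma, and does not split the joint survivor integral.

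Later work has broadened the class of models, but we know of no other proof of the whole classification. The closest results are those of \citet[Section~2]{EOW19}, who find $\chi$ and $\eta$ for radial variables in all three domains of attraction. These concern the diagonal $\beta=\gamma$ and, outside the heavy-tailed case, assume a symmetric angular density and further regularity of the norm. \citet{Hashorva12} obtains exact joint tail asymptotics for radii in the Gumbel domain, under local conditions on the angular distribution. \citet{NW22} express $\kappa$ through the limit set of scaled sample clouds, and our formula~\eqref{eq:kmin} is of this type; a limit set, however, determines tail probabilities only on the logarithmic scale. For a related angular-radial model, \citet{LG26} give logarithmic asymptotics along all rays, and exact asymptotics on the diagonal when the angular density is continuous and positive.

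Several of our ingredients are familiar. For $\lambda>0$ we use the bounded case of the argument of \citet{Breiman65}, much as \citet{WTDE17} and \citet{EOW19} do. Conditioning on the radius, which we use for $\lambda<0$, is a standard device for scale mixtures. Along a fixed ray, Lemma~\ref{lem:dilation} below reflects the classical facts that a mixture of exponential distributions has a decreasing failure rate \citep{Proschan63}, whose limit is that of the strongest component \citep{BMS93}. The step that we have not seen elsewhere is the use of~\eqref{eq:moment} to pass from fixed rays to the curve traced by the marginal quantiles.

\section{Model}
\label{sec:Model}

\subsection{Definition}
\label{sec:Definition}

Let $S$ have the generalized Pareto survivor function $\bar K(r)=(1+\lambda r)_+^{-1/\lambda}$, $r\geq0$, read as $e^{-r}$ if $\lambda=0$. Its upper endpoint is $\Lambda=\infty$ if $\lambda\geq0$ and $\Lambda=-1/\lambda$ if $\lambda<0$. Let $V$ be independent of $S$, with distribution function $F_V$ on $[0,1]$, and let $\norm{\cdot}$ be a norm. The model is
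\begin{align}
(A,B)=S(V_1,V_2),\qquad (V_1,V_2)=(V,1-V)/\norm{(V,1-V)}. \label{eq:model}
\end{align}
We work throughout under the following hypotheses of \citet{WTDE17}, in which all coordinates are non-negative.

\begin{Cond}\label{Cond1}
$\norm{(x,y)}=\norm{(y,x)}$ for all $x,y$.
\end{Cond}
\begin{Cond}\label{Cond2}
$\norm{(x,y)}\geq\max(x,y)$ for all $x,y$.
\end{Cond}
\begin{Cond}\label{Cond3}
Equality holds in Condition~\ref{Cond2} at some point with $x\neq y$.
\end{Cond}
\begin{As}\label{As1}
$F_V$ is continuous and strictly increasing, with $F_V(0)=0$ and $F_V(1)=1$.
\end{As}

Put $T(v)=v/\norm{(v,1-v)}$, so that $V_1=T(V)$ and $V_2=T(1-V)$. By Lemma~\ref{lem:shape} below, the set on which $T=1$ is an interval $[v',v'']$. We write
\[
m_+=\Prob(V_1=1)=\Prob(v'\leq V\leq v''),\qquad m_-=\Prob(V_2=1)=\Prob(1-v''\leq V\leq 1-v');
\]
both are positive if $v'<v''$.

\subsection{Extremal dependence properties}
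\label{sec:Properties}

The results in this section are due to \citet{WTDE17}. Propositions~\ref{prop:pos}--\ref{prop:neg} are numbered as in their arXiv paper, the last sentence of Proposition~\ref{prop:zero} is their Proposition~8, and Proposition~\ref{prop:degenerate} is their Case~4. In each statement $\beta,\gamma>0$ are arbitrary.

\begin{Case}[$\lambda>0$]
Define $U_i=V_i^{1/\lambda}/\E(V_i^{1/\lambda})$ for $i=1,2$, and $\chi_\lambda=\E\{\min(U_1,U_2)\}>0$.

\begin{prop}\label{prop:pos}
Relation~\eqref{eq:WT} holds with $\kappa(\beta,\gamma)=\max(\beta,\gamma)$. As $t\to\infty$, $\theta_{\beta,\gamma}(t)$ tends to $\chi_\lambda$ if $\beta=\gamma$, and to $1$ if $\beta\neq\gamma$.
\end{prop}

Thus the model is asymptotically dependent, with $\chi=\chi_\lambda$ and $\eta=1$. This dependence vanishes at the boundary of the case.

\begin{prop}\label{prop:chi}
With $F_V$ and the norm held fixed, $\lim_{\lambda\downarrow0}\chi_\lambda=0$.
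\end{prop}
\end{Case}

\begin{Case}[$\lambda=0$]
Write $\omega=\beta/(\beta+\gamma)$.

\begin{prop}\label{prop:zero}
Relation~\eqref{eq:WT} holds with
\[
\kappa(\beta,\gamma)=\begin{cases}\norm{(\beta,\gamma)},&1-v'\leq\omega\leq v',\\ \max(\beta,\gamma),&\text{otherwise.}\end{cases}
\]
If $v'<v''$ and $1-v'\leq\omega\leq v'$, then also $\theta_{\beta,\gamma}(t)\to0$ as $t\to\infty$.
\end{prop}

Hence $\eta=1/\norm{(1,1)}$ and $\chi=0$. The latter is immediate if $\eta<1$. If $\eta=1$, then $v'=1/2<v''$ by Lemma~\ref{lem:shape}, and the last part of the proposition applies.
\end{Case}

\begin{Case}[$\lambda<0$ and $\norm{(1,1)}=1$]
Here, and only here, we need some smoothness of the angular distribution.

\begin{As}\label{As2}
$F_V$ has a positive derivative at $1/2$.
\end{As}

This is slightly weaker than the original hypothesis, which also asks for a continuous derivative near $1/2$. Define
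\[
g(x,y)=\frac{1}{\max(x,y)}\left\{\min(x,y)^\lambda-\frac{1+\lambda}{1-\lambda}\max(x,y)^\lambda\right\},\quad x,y>0.
\]

\begin{prop}\label{prop:neg}
As $\min(t_1,t_2)\to\infty$,
\begin{align}
p(t_1,t_2)\sim\tfrac14F_V'(1/2)\,g(m_+t_1,m_-t_2). \label{eq:uniform}
\end{align}
In particular, \eqref{eq:WT} holds with $\kappa(\beta,\gamma)=(1+\lambda)\max(\beta,\gamma)-\lambda(\beta+\gamma)$, and
\begin{align}
\lim_{t\to\infty}\theta_{\beta,\gamma}(t)=\frac{F_V'(1/2)}{4}\times
\begin{cases}m_+^\lambda/m_-,&\beta<\gamma,\\ g(m_+,m_-),&\beta=\gamma,\\ m_-^\lambda/m_+,&\beta>\gamma.\end{cases} \label{eq:constants}
\end{align}
\end{prop}

It follows that $\eta=1/(1-\lambda)$ and $\chi=0$.
\end{Case}

\begin{Case}[$\lambda<0$ and $\norm{(1,1)}>1$]
The two variables now cannot approach their endpoints together.

\begin{prop}\label{prop:degenerate}
For all sufficiently large $t$, $p(t^\beta,t^\gamma)=0$.
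\end{prop}

So $\chi=0$, and neither $\kappa$ nor $\eta$ is defined.
\end{Case}

\begin{Remark}
The ray dependence functions in Cases~1 and~3, and the spectral density in Case~1, can be read off from the same proofs; see Appendix~\ref{sec:Ray}.
\end{Remark}

\section{Extensions and discussion}
\label{sec:Discussion}

When $\lambda=0$, our proof of slow variation makes no use of the norm, of Assumption~\ref{As1}, or of the number of coordinates. Let $S$ be standard exponential and independent of an arbitrary vector $(V_1,\ldots,V_n)$ in $(0,1]^n$ whose components each have essential supremum one. The argument leading to~\eqref{eq:sandwich} shows, unchanged, that the probability that every $SV_i$ exceeds its $1-t^{-\beta_i}$ quantile is regularly varying in $t$, with index $-\essinf\max_i(\beta_i/V_i)$, for all $\beta_1,\ldots,\beta_n>0$. The geometry of the norm serves only to evaluate this index.

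When $\lambda<0$, the single expression~\eqref{eq:uniform} covers every relative rate of growth of the two thresholds. The factor $(1+\lambda)/(1-\lambda)$ in it comes from the mean excess of $S$. A derivative of $F_V$ at one point suffices because the relevant interval of angles always contains $1/2$.

\appendix
\section{Auxiliary results and proofs}
\label{sec:Proofs}

\subsection{The angular variables and the margins}

\begin{lem}\label{lem:shape}
The function $T$ is continuous and satisfies $T(v)\leq\min\{1,v/(1-v)\}$. The set on which $T=1$ is an interval $[v',v'']$, with $v'\geq1/2$ and $v''>1/2$, and $T$ is strictly increasing on $[0,v']$.
\end{lem}

\begin{proof}
Continuity is clear, and the bound is Condition~\ref{Cond2}. Thus $T<1$ on $[0,1/2)$, while Conditions~\ref{Cond1} and~\ref{Cond3} provide a $v>1/2$ with $T(v)=1$. Now $1/T(v)=\norm{(1,u)}$, where $u=(1-v)/v$ decreases with $v$. This is a convex function of $u$, so its minimizers form a closed interval, to the right of which it is strictly increasing.
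\end{proof}

Put $\zeta=T(1/2)=1/\norm{(1,1)}$. Since $V\neq1/2$ almost surely, the lemma gives
\begin{align}
\min(V_1,V_2)<\zeta\quad\text{almost surely.} \label{eq:min}
\end{align}

By Assumption~\ref{As1}, each $V_i$ lies in $(0,1]$ almost surely and has essential supremum one. Therefore $\Prob(A>x)=\E\{\bar K(x/V_1)\}$ decreases continuously and strictly from $1$ to $0$ on $[0,\Lambda)$, so that $\Prob\{A>q_A(t)\}=1/t$ and $q_A(t)\uparrow\Lambda$. The ratio $\bar K(x/V_1)/\bar K(x)$ is at most one. As $x\uparrow\Lambda$, it tends to $V_1^{1/\lambda}$ if $\lambda>0$, and to the indicator of $\{V_1=1\}$ if $\lambda<0$. By bounded convergence,
\begin{align}
\frac{\Prob(A>x)}{\bar K(x)}\to\begin{cases}\E(V_1^{1/\lambda}),&\lambda>0,\\ m_+,&\lambda<0.\end{cases} \label{eq:margin}
\end{align}
The same statements hold for $B$, with $V_2$ and $m_-$ in place of $V_1$ and $m_+$.

\subsection{Proofs of Propositions~\ref{prop:pos}--\ref{prop:degenerate}}

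\subsubsection{Case 1: $\lambda>0$}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Let $\xi_1(t)=t\,\Prob\{A>q_A(t)\mid V\}$, and define $\xi_2(t)$ likewise from $B$. With $x=q_A(t)$ we have $\xi_1(t)=\bar K(x/V_1)/\Prob(A>x)$, so the argument for~\eqref{eq:margin} shows that $\xi_i(t)\to U_i$ boundedly. Given $V$, both exceedances are events of the form $\{S>r\}$, and so one contains the other. Hence
\begin{align}
p(t_1,t_2)=\E[\min\{\xi_1(t_1)/t_1,\,\xi_2(t_2)/t_2\}]. \label{eq:nested}
\end{align}
If $\beta\geq\gamma$, say, then $t^\beta p(t^\beta,t^\gamma)=\E[\min\{\xi_1(t^\beta),\,t^{\beta-\gamma}\xi_2(t^\gamma)\}]$. This tends to $\chi_\lambda$ if $\beta=\gamma$. If $\beta>\gamma$, it tends to $\E(U_1)=1$, because $U_2>0$ almost surely. A function with a finite positive limit is slowly varying.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chi}]
From the definition of $\chi_\lambda$,
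\[
\chi_\lambda\leq\frac{\E[\{\min(V_1,V_2)/\zeta\}^{1/\lambda}]}{\min_i\E\{(V_i/\zeta)^{1/\lambda}\}}\leq\frac{\E[\{\min(V_1,V_2)/\zeta\}^{1/\lambda}]}{\min_i\Prob(V_i\geq\zeta)}.
\]
The last denominator does not depend on $\lambda$, and is positive because $T\geq\zeta$ on $[1/2,v'']$. The numerator tends to zero as $\lambda\downarrow0$, by~\eqref{eq:min} and bounded convergence.
\end{proof}

\subsubsection{Case 2: $\lambda=0$}

For $z=(x,y)\in[0,\infty)^2$, put $M(z)=\max(x/V_1,y/V_2)$ and
\[
\Phi(z)=-\log\Prob(A>x,B>y)=-\log\E\{e^{-M(z)}\},\qquad k(z)=\essinf M(z).
\]
Both $\Phi$ and $k$ are non-decreasing in each coordinate, $k$ is homogeneous of order one, and $k(1,0)=k(0,1)=1$. Inequalities between vectors are meant componentwise.

\begin{lem}\label{lem:dilation}
For each $z$, $\Phi(sz)/s\to k(z)$ as $s\to\infty$, and
\begin{align}
\epsilon\,k(z)\leq\Phi\{(1+\epsilon)z\}-\Phi(z)\leq\epsilon\,\Phi(z),\quad\epsilon\geq0. \label{eq:dilation}
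\end{align}
\end{lem}

\begin{proof}
Let $X=e^{-M(z)}$, so that $\|X\|_\infty=e^{-k(z)}$ and $\E(X^s)=e^{-\Phi(sz)}$. The first claim is the convergence of $\{\E(X^s)\}^{1/s}$ to $\|X\|_\infty$. The second is the logarithm of~\eqref{eq:moment}, whose two halves are Jensen's inequality and the bound $X^\epsilon\leq\|X\|_\infty^\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
\emph{Slow variation.} Let $z=(\beta,\gamma)$. For $s=\log t>0$, let $z_s=(x_s,y_s)=(q_A(t^\beta),q_B(t^\gamma))$, so that
\[
\Phi(x_s,0)=\beta s,\qquad\Phi(0,y_s)=\gamma s,\qquad\Phi(z_s)=-\log p(t^\beta,t^\gamma).
\]
Since $A,B\leq S$, we have $z_s\leq sz$. Also $z_s\geq sz/\rho_s$, where $\rho_s=\max(\beta s/x_s,\gamma s/y_s)$, and the limit in Lemma~\ref{lem:dilation}, taken at $(1,0)$ and $(0,1)$, gives $\rho_s\to1$.

Fix $\delta>0$. Applying~\eqref{eq:dilation} at $(x_s,0)$, with $1+\epsilon=x_{s+\delta}/x_s$, yields $\epsilon x_s\leq\beta\delta\leq\epsilon\beta s$, and hence $\delta/s\leq\epsilon\leq\rho_s\delta/s$. The second coordinate behaves in the same way, so
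\[
(1+\delta/s)\,z_s\leq z_{s+\delta}\leq(1+\rho_s\delta/s)\,z_s.
\]
Now use monotonicity, and apply~\eqref{eq:dilation} at $z_s$:
\begin{align}
\frac{\delta\,k(z)}{\rho_s}\leq\frac{\delta}{s}\,k(z_s)\leq\Phi(z_{s+\delta})-\Phi(z_s)\leq\frac{\rho_s\delta}{s}\,\Phi(z_s)\leq\rho_s\delta\,\frac{\Phi(sz)}{s}. \label{eq:sandwich}
\end{align}
Both ends tend to $\delta k(z)$. In other words, $\theta(t)=t^{k(z)}p(t^\beta,t^\gamma)$ satisfies $\theta(ct)/\theta(t)\to1$ for every $c=e^\delta>1$, and so, on taking reciprocals, for every $c>0$. This proves~\eqref{eq:WT} with $\kappa=k$.

\emph{The exponent.} By continuity and Assumption~\ref{As1},
\begin{align}
k(z)=\inf_{0<v<1}\nu(v),\qquad\nu(v)=\max\{\beta/T(v),\,\gamma/T(1-v)\}. \label{eq:kmin}
\end{align}
As $T(v)/T(1-v)=v/(1-v)$, the maximum equals its first term for $v\leq\omega$ and its second for $v\geq\omega$. If $1-v'\leq\omega\leq v'$, then Lemma~\ref{lem:shape} shows that $\nu$ is strictly decreasing on $(0,\omega]$ and strictly increasing on $[\omega,1)$. Its unique minimum is then $\nu(\omega)=\norm{(\beta,\gamma)}$. If $\omega>v'$, then $\nu(v')=\beta$, while if $\omega<1-v'$, then $\nu(1-v')=\gamma$. Since $\nu\geq\max(\beta,\gamma)$ everywhere, $k(z)=\max(\beta,\gamma)$ in both of these situations.

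\emph{The limit.} Suppose that $v'<v''$ and $1-v'\leq\omega\leq v'$. Then $m_\pm>0$, and $e^{-\beta s}=\Prob(A>x_s)\geq m_+e^{-x_s}$, with a similar bound for $y_s$. Thus $z_s\geq(s-s_0)z$ for some constant $s_0$, and for $s>s_0$,
\[
\theta(e^s)\leq e^{s_0k(z)}\,\E\bigl[e^{-(s-s_0)\{\nu(V)-k(z)\}}\bigr].
\]
The minimizer of $\nu$ is unique, so $\nu(V)>k(z)$ almost surely, and the right-hand side tends to zero.
\end{proof}

\subsubsection{Case 3: $\lambda<0$ and $\norm{(1,1)}=1$}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
Here $v'=1/2<v''$, so $m_\pm>0$. As $T=1$ on $[1/2,v'']$ and $T(v)/T(1-v)=v/(1-v)$, the bound in Lemma~\ref{lem:shape} is an equality on the neighbourhood $I=[1-v'',v'']$ of $1/2$.

Let $0<x,y<\Lambda$ and $u=\max(x,y)$. The event $\{A>x,B>y\}$ requires $S>u$. Given $S=r\in(u,\Lambda)$, the bound in Lemma~\ref{lem:shape} shows that it also requires $V/(1-V)>x/r$ and $(1-V)/V>y/r$, that is,
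\begin{align}
-\frac{r-x}{2(r+x)}<V-\frac12<\frac{r-y}{2(r+y)}. \label{eq:interval}
\end{align}
As $x,y\uparrow\Lambda$, this interval for $V$ shrinks to $1/2$, uniformly in $r$. It therefore eventually lies in $I$, and then~\eqref{eq:interval} is sufficient for the event as well as necessary. Its endpoints lie on opposite sides of $1/2$, so Assumption~\ref{As2} gives
\[
\Prob(A>x,B>y\mid S=r)\sim\frac{F_V'(1/2)}{4\Lambda}\,(2r-x-y),
\]
uniformly in $r\in(u,\Lambda)$. Now $2r-x-y=|x-y|+2(r-u)$, and the generalized Pareto mean excess is $\E(S-u\mid S>u)=(1+\lambda u)/(1-\lambda)$. Averaging over $S$, and writing $a=1+\lambda x$ and $b=1+\lambda y$, we obtain
\begin{align*}
\Prob(A>x,B>y)&\sim\frac{F_V'(1/2)}{4\Lambda}\,\bar K(u)\left\{|x-y|+\frac{2(1+\lambda u)}{1-\lambda}\right\}\\
&=\frac{F_V'(1/2)}{4}\,\min(a,b)^{-1/\lambda}\left\{\max(a,b)-\frac{1+\lambda}{1-\lambda}\min(a,b)\right\}.
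\end{align*}
At $x=q_A(t_1)$ and $y=q_B(t_2)$, \eqref{eq:margin} gives $a\sim(m_+t_1)^\lambda$ and $b\sim(m_-t_2)^\lambda$. These equivalents may be substituted inside the braces, because $|1+\lambda|<1-\lambda$ prevents cancellation. This proves~\eqref{eq:uniform}.

Finally, take $(t_1,t_2)=(t^\beta,t^\gamma)$. If $\beta=\gamma$, use the fact that $g$ is homogeneous of order $\lambda-1$. Otherwise, use $g(x,y)\sim\min(x,y)^\lambda/\max(x,y)$ as $\max(x,y)/\min(x,y)\to\infty$. Either way the exponent is $\kappa(\beta,\gamma)=\max(\beta,\gamma)-\lambda\min(\beta,\gamma)$, as claimed, and the limit is~\eqref{eq:constants}. This is finite and positive, so $\theta_{\beta,\gamma}$ is slowly varying.
\end{proof}

\subsubsection{Case 4: $\lambda<0$ and $\norm{(1,1)}>1$}

\begin{proof}[Proof of Proposition~\ref{prop:degenerate}]
By~\eqref{eq:min}, $\min(A,B)\leq\zeta\Lambda<\Lambda$ almost surely, whereas both quantiles tend to $\Lambda$.
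\end{proof}

\section{Ray dependence functions and spectral density}
\label{sec:Ray}

The ray dependence function is $d(q)=\{q(1-q)\}^{1/(2\eta)}\lim_{t\to\infty}p\{tq,t(1-q)\}/p(t,t)$, for $0<q<1$. From~\eqref{eq:nested} in Case~1, and from~\eqref{eq:uniform} in Case~3, it equals respectively
\[
\frac{\{q(1-q)\}^{1/2}}{\chi_\lambda}\,\E\left\{\min\left(\frac{U_1}{q},\frac{U_2}{1-q}\right)\right\}
\qquad\text{and}\qquad
\{q(1-q)\}^{(1-\lambda)/2}\,\frac{g\{qm_+,(1-q)m_-\}}{g(m_+,m_-)}.
\]

In Case~1 the spectral distribution $H$ is determined by
\[
\lim_{t\to\infty}t\,p(tx,ty)=2\int_0^1\min\{w/x,(1-w)/y\}\dsp H(w),\quad x,y>0.
\]
By~\eqref{eq:nested} the limit is $\E\{\min(U_1/x,U_2/y)\}$, so $H$ is the law of $W=U_1/(U_1+U_2)$ weighted by $(U_1+U_2)/2$. In particular, it has mean $\E(U_1)/2=1/2$. Put $w_1=\{w\E(V_1^{1/\lambda})\}^\lambda$ and $w_2=\{(1-w)\E(V_2^{1/\lambda})\}^\lambda$. Then $W=w$ exactly when $V$ equals $v=w_1/(w_1+w_2)$, in which case $U_1+U_2=\norm{(w_1,w_2)}^{-1/\lambda}$. Since $\mathrm{d}v/\mathrm{d}w=\lambda v(1-v)/\{w(1-w)\}$, if $V$ has a density $f_V$ then $H$ has density
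\[
h(w)=\frac{\lambda\,v(1-v)\,f_V(v)}{2w(1-w)\,\norm{(w_1,w_2)}^{1/\lambda}},\quad0<w<1.
\]
These expressions agree with Remarks~1 and~2 of \citet{WTDE17}.

\end{document}
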